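\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rt}{R^{\mathrm{true}}}
\newcommand{\Rm}{R^{\mathrm{emp}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\QED}{\hfill\qed}
\title{A Short Proof of the PAC-Bayes Bound for\\ Multivariate Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for the squared loss depend on an exponential moment of the generalization gap. For multivariate linear regression on Gaussian data, the main theorem of Guo, Jin, Li and Zhou \citep{guo} gives such a bound, evaluates the moment exactly, and estimates it by a Frobenius norm. In this paper, we give a short, self-contained proof. We add independent Gaussian noise to the prediction error and read off the density of the sum at the origin. This one step replaces the reduction to non-central chi-squared variables and the use of their moment generating function. The bound and the exact formula are obtained in full generality. The concluding Frobenius estimate is false as printed, for instance when the model has a bias term. We prove a corrected estimate, determine exactly the data distributions for which the printed one is true, and show that for all of them it follows from ours.
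\end{abstract}

\section{Introduction}

PAC-Bayes theory \citep{mcallester} controls the true risk of a randomized model by its empirical risk and its divergence from a prior. For unbounded losses, the bound of Alquier et al.\ \citep{alquier} carries a further term $\Psi$, the logarithm of an exponential moment of the generalization gap. To apply the bound to a particular model, one has to compute or estimate this term.

For single-output linear regression on Gaussian data, Germain et al.\ \citep{germain} estimated $\Psi$, and Shalaeva et al.\ \citep{shalaeva} computed it. Motivated by linear autoencoders (LAEs) for recommendation, Guo et al.\ \citep{guo} allowed several dependent outputs, and inputs with arbitrary mean and covariance. Their result (Theorem 3.2, \citep{guo}) is the subject of this paper. Two difficulties separate it from the single-output case:

\textbf{Dependent Outputs}: The loss is no longer a multiple of one chi-squared variable. The proof in \citep{guo} factors the covariance of the prediction error, whitens and rotates the error, checks that the new coordinates are independent, and multiplies the moment generating functions (MGFs) of the resulting non-central chi-squared variables. The formula for these MGFs is quoted.

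\textbf{Non-centered Inputs}: The prediction error has a nonzero mean, which contributes to $\Psi$. The last inequality of the published theorem omits this contribution.

The first difficulty disappears if one does not try to identify the distribution of the loss. For a prediction error $v$, the quantity $e^{-t\|v\|^2}$ is itself a Gaussian density, up to a constant. Its expectation is therefore the density at the origin of a sum of two independent Gaussian vectors, and can be written down at once. Our contributions are as follows:

\begin{itemize}[leftmargin=*]
\item (Section \ref{sec:bound}) We use this observation to prove the PAC-Bayes bound, the exact formula for $\Psi$, and a corrected Frobenius estimate (Theorem \ref{thm:main}). No PAC-Bayes theorem, MGF formula or concentration inequality is quoted.

\item (Section \ref{sec:printed}) We derive the printed Frobenius estimate for every data distribution for which it is true (Proposition \ref{prop:iff}), and give an explicit counterexample to the unrestricted claim (Example \ref{ex:bias}).

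\item (Sections \ref{sec:conv} and \ref{sec:lae}) We prove two companion theorems of \citep{guo} in a few lines each: the convergence of $\Psi$ (Theorem \ref{thm:conv}) and the zero-diagonal comparison for LAEs (Theorem \ref{thm:lae}).
\end{itemize}

Appendix \ref{ap:proofs} contains the proofs. The tools they use are classical and are credited in Appendix \ref{ap:related}. Appendix \ref{ap:concl} compares the argument with other routes and states its limitations.

\section{Preliminaries}

\textbf{Notation}: The dataset $S=\{(x_j,y_j)\}_{j=1}^m$ consists of $m\ge1$ independent draws from a distribution $\D$ on $\R^n\times\R^p$. A model is a matrix $W\in\R^{p\times n}$, with \textit{empirical risk} and \textit{true risk}
\[
\Rm(W)=\frac1m\sum_{j=1}^m\|y_j-Wx_j\|^2,\qquad
\Rt(W)=\E_{(x,y)\sim\D}\|y-Wx\|^2 .
\]
Here $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ when $B-A$ is positive semi-definite.

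\textbf{Priors and Posteriors}: A prior $\pi$ and a posterior $\rho$ are probability distributions on $\R^{p\times n}$, of which only $\rho$ may depend on $S$. Their Kullback--Leibler divergence is $D(\rho\|\pi)=\E_\rho\ln\frac{d\rho}{d\pi}$ if $\rho\ll\pi$, and $+\infty$ otherwise. A risk bound whose right-hand side is $+\infty$ is vacuous and counts as satisfied.

\textbf{The Moment Term \citep{alquier}}: For $\lambda>0$, define
\[
\psi_m(W)=\ln\E_{S\sim\D^m}\,e^{\lambda(\Rt(W)-\Rm(W))},\qquad
\Psi_{\pi,\D}(\lambda,m)=\ln\E_{W\sim\pi}\,e^{\psi_m(W)} .
\]

\textbf{Gaussian Vectors}: We need two facts. Linear images and independent sums of Gaussian vectors are Gaussian. For positive definite $C$, the distribution $\N(a,C)$ on $\R^p$ has density
\[
z\mapsto(2\pi)^{-p/2}(\det C)^{-1/2}\exp\left(-\tfrac12(z-a)^TC^{-1}(z-a)\right).
\]

\section{PAC-Bayes Bound for Multivariate Linear Regression}

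\subsection{The Statistical Assumption and the Bound}
\label{sec:bound}

We work under the data model of Guo et al.\ (Assumption 3.1, \citep{guo}).

\begin{assumption}
\label{as:gauss}
Under $\D$, $y=W^*x+e$ for a fixed $W^*\in\R^{p\times n}$, where $x\sim\N(\mu_x,\Sigma_x)$ and $e\sim\N(0,\Sigma_e)$ are independent, $\Sigma_x$ is positive semi-definite, and $\Sigma_e$ is positive definite.
\end{assumption}

This assumption is in force throughout the section. It makes the prediction error $y-Wx=(W^*-W)x+e$ Gaussian, with mean and positive definite covariance
\[
\mu_W=(W^*-W)\mu_x,\qquad \Sigma_W=(W^*-W)\Sigma_x(W^*-W)^T+\Sigma_e .
\]
To state the result in the coordinates of \citep{guo}, write $\Sigma_W=Q^T\operatorname{diag}(\eta_1,\dots,\eta_p)Q$ with $Q$ orthogonal, and let $b=Q\Sigma_W^{-1/2}\mu_W$. Equivalently, $(Q\mu_W)_i=\sqrt{\eta_i}\,b_i$.

\begin{theorem}
\label{thm:main}
For every prior $\pi$ and all $\lambda,\delta>0$,
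\begin{equation}
P\left(\forall\rho,\ \E_{\rho}[\Rt(W)]<\E_{\rho}[\Rm(W)]+\frac1\lambda\left[D(\rho\|\pi)+\ln\frac1\delta+\Psi_{\pi,\D}(\lambda,m)\right]\right)\ge1-\delta,
\label{eq:pac}
\end{equation}
and
\begin{align}
\Psi_{\pi,\D}(\lambda,m)
&=\ln\E_{W\sim\pi}\left[\exp\left(\lambda\left(\tr\Sigma_W+\mu_W^T\mu_W\right)\right)
\frac{\exp\left(\sum_{i=1}^p\frac{-\lambda mb_i^2\eta_i}{m+2\lambda\eta_i}\right)}{\prod_{i=1}^p(1+2\lambda\eta_i/m)^{m/2}}\right]
\label{eq:exact}\\
&\le\ln\E_{W\sim\pi}\exp\left(\frac{\lambda^2}{m}\left(\|\Sigma_W\|_F^2+2\mu_W^T\Sigma_W\mu_W\right)\right).
\label{eq:upper}
\end{align}
\end{theorem}

\subsection{Validity of the Printed Frobenius Estimate}
\label{sec:printed}

Statements (\ref{eq:pac}) and (\ref{eq:exact}) are those of Theorem 3.2 of \citep{guo}. In place of (\ref{eq:upper}), that theorem asserts
\begin{equation}
\Psi_{\pi,\D}(\lambda,m)\le\ln\E_{W\sim\pi}\exp\left(\frac{2\lambda^2\|\Sigma_W\|_F^2}{m}\right).
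\label{eq:printed}
\end{equation}
When $\mu_x=0$, as in \citep{shalaeva}, our estimate (\ref{eq:upper}) gives (\ref{eq:printed}) with the constant $2$ improved to $1$. The general situation is the following.

\begin{proposition}
\label{prop:iff}
For a given $\D$, inequality (\ref{eq:printed}) holds for all $\pi,\lambda,m$ if and only if $2\mu_x\mu_x^T\preceq\Sigma_x$. In that case it is implied by (\ref{eq:upper}).
\end{proposition}

Thus Theorem \ref{thm:main} contains the whole published theorem for every $\D$ for which the latter is true. The condition fails whenever a coordinate of $x$ is the constant $1$, a case that \citep{guo} expressly includes.

\begin{example}
\label{ex:bias}
Take $n=p=1$, $x\equiv1$ and $\Sigma_e=1$, and let $\pi$ be the point mass at $W=W^*-a$. Then $\mu_W=a$ and $\Sigma_W=1$. For $\lambda=m=1$ and $a=2$, formula (\ref{eq:exact}) gives $\Psi_{\pi,\D}(1,1)=\frac{11}{3}-\frac12\ln3>3$, while the right-hand side of (\ref{eq:printed}) is $2$.

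The risk bound obtained by substituting (\ref{eq:printed}) into (\ref{eq:pac}) fails as well. Fix any $\lambda$, $m$ and $\delta<\frac12$. With $\rho=\pi$, it bounds the gap
\[
\Rt(W)-\Rm(W)=1-\frac1m\sum_{j=1}^m e_j^2-\frac{2a}{m}\sum_{j=1}^m e_j
\]
by a constant independent of $a$, where $e_j=y_j-W^*$. As $a\to\infty$, the probability that the gap exceeds this constant tends to $P(\sum_je_j<0)=\frac12>\delta$.
\end{example}

\subsection{Convergence Analysis}
\label{sec:conv}

The convergence criterion of Guo et al.\ (Theorem 3.3, \citep{guo}) is unaffected by the correction, and follows directly from our proof.\footnote{In \citep{guo} the two matrix factors in the hypothesis are printed in the opposite order. The order used here matches the dimensions and the row-by-row computation in their proof.}

\begin{theorem}
\label{thm:conv}
If $\E_{W\sim\pi}\exp\left(\lambda\|(W^*-W)(\Sigma_x+\mu_x\mu_x^T)^{1/2}\|_F^2\right)<\infty$, then $\Psi_{\pi,\D}(\lambda,m)\to0$ as $m\to\infty$.
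\end{theorem}

\section{The Zero-Diagonal Constraint for LAEs}
\label{sec:lae}

For LAEs, $p=n$ and the data need not be Gaussian. Our proof of (\ref{eq:pac}) applies to any $\D$ with finite second moments, and $\Rm\ge0$ gives $\Psi_{\pi,\D}(\lambda,m)\le\ln\E_\pi e^{\lambda\Rt(W)}$. This is the estimate that \citep{guo} uses for LAEs, so those results do not depend on (\ref{eq:printed}).

LAE weights are often required to have zero diagonal, which makes this expectation costly to compute. Theorem 5.4 of \citep{guo} bounds it by its unconstrained counterpart, by comparing the spectra of $n+1$ covariance matrices. Convexity alone is enough.

\begin{theorem}
\label{thm:lae}
Let $\D$ have finite second moments, $\mathcal U_0\in\R^{n\times n}$ and $\sigma>0$. Under $\pi$, let the entries $W_{ij}\sim\N((\mathcal U_0)_{ij},\sigma^2)$ be independent. Obtain $\pi'$ from $\pi$ by fixing each $W_{ii}$ at $(\mathcal U_0)_{ii}$. Then for every $\lambda>0$, with the value $+\infty$ allowed,
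\[
\E_{\pi'}\left[e^{\lambda\Rt(W)}\right]\le\E_{\pi}\left[e^{\lambda\Rt(W)}\right].
\]
\end{theorem}

The zero-diagonal prior is the case in which $\mathcal U_0$ has zero diagonal.

\appendix

\section{Proofs of Theorems and Propositions}
\label{ap:proofs}

\textit{Proof of Theorem \ref{thm:main}}:

Fix $W$, and write $\mu=\mu_W$, $\Sigma=\Sigma_W$, $t=\lambda/m$ and $v=y-Wx\sim\N(\mu,\Sigma)$.

\textit{(a) The exact formula.} Let $g\sim\N(0,I_p)$ be independent of $v$, and let $\varphi$ be its density. Conditioning on $v$ shows that $g+\sqrt{2t}\,v$ has density $z\mapsto\E\,\varphi(z-\sqrt{2t}\,v)$. But this vector has distribution $\N(\sqrt{2t}\,\mu,\,I+2t\Sigma)$. Both expressions for its density are continuous (the first because $\varphi$ is bounded and continuous), so they agree at $z=0$. Cancelling $\varphi(0)$ gives
\begin{equation}
\E\,e^{-t\|v\|^2}
=\frac{\exp\left(-t\mu^T(I+2t\Sigma)^{-1}\mu\right)}{\det(I+2t\Sigma)^{1/2}}
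=\frac{\exp\left(-\sum_i\frac{t\eta_ib_i^2}{1+2t\eta_i}\right)}{\prod_i(1+2t\eta_i)^{1/2}} .
\label{eq:origin}
\end{equation}
Since $\Rt(W)=\tr\Sigma+\mu^T\mu$ and the samples are independent,
\[
e^{\psi_m(W)}=e^{\lambda(\tr\Sigma+\mu^T\mu)}\left(\E\,e^{-t\|v\|^2}\right)^m .
\]
By (\ref{eq:origin}), this is the bracket in (\ref{eq:exact}).

\textit{(b) The upper estimate.} Put $u_i=2t\eta_i$ and take logarithms, using $\tr\Sigma+\mu^T\mu=\sum_i(\eta_i+\eta_ib_i^2)$. Since $0\le u-\ln(1+u)\le u^2/2$ for $u\ge0$,
\begin{equation}
\begin{aligned}
0\le\psi_m(W)&=\sum_{i=1}^p\left[\frac m2\bigl(u_i-\ln(1+u_i)\bigr)+\lambda\eta_ib_i^2\frac{u_i}{1+u_i}\right]\\
&\le\sum_{i=1}^p\left[\frac m4u_i^2+\lambda\eta_ib_i^2u_i\right]
=\frac{\lambda^2}{m}\left(\|\Sigma\|_F^2+2\mu^T\Sigma\mu\right).
\end{aligned}
\label{eq:psi}
\end{equation}
Exponentiating and averaging over $W\sim\pi$ gives (\ref{eq:upper}).

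\textit{(c) The risk bound.} We may assume $\Psi=\Psi_{\pi,\D}(\lambda,m)<\infty$. Let $h=\lambda(\Rt-\Rm)$. By Tonelli's theorem $\E_S\E_\pi e^h=e^\Psi$, so by Markov's inequality $\E_\pi e^h<e^\Psi/\delta$ with probability at least $1-\delta$. On this event, take any $\rho$ for which $D(\rho\|\pi)$ and $\E_\rho\Rm$ are finite, and let $r=d\rho/d\pi$. Jensen's inequality gives
\[
\E_\rho h-D(\rho\|\pi)=\E_\rho\ln\frac{e^h}{r}\le\ln\E_\rho\frac{e^h}{r}\le\ln\E_\pi e^h<\Psi+\ln\frac1\delta ,
\]
which rearranges to the inequality in (\ref{eq:pac}). For all other $\rho$ that inequality is vacuous. \QED

\bigskip
\textit{Proof of Proposition \ref{prop:iff}}:

Suppose $2\mu_x\mu_x^T\preceq\Sigma_x$. Multiplying by $W^*-W$ on the left and by its transpose on the right gives $2\mu_W\mu_W^T\preceq\Sigma_W-\Sigma_e\preceq\Sigma_W$. Taking the trace against $\Sigma_W$ yields
\begin{equation}
2\mu_W^T\Sigma_W\mu_W\le\|\Sigma_W\|_F^2\quad\text{for every }W.
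\label{eq:cond}
\end{equation}
Hence (\ref{eq:upper}) implies (\ref{eq:printed}).

Conversely, suppose (\ref{eq:printed}) holds for all $\pi,\lambda,m$. As $u\to0$, we have $u-\ln(1+u)\sim u^2/2$ and $u/(1+u)\sim u$. So for fixed $W$ and $\lambda$, the first line of (\ref{eq:psi}) gives
\begin{equation}
\lim_{m\to\infty}m\,\psi_m(W)=\lambda^2\left(\|\Sigma_W\|_F^2+2\mu_W^T\Sigma_W\mu_W\right).
\label{eq:sharp}
\end{equation}
Applying (\ref{eq:printed}) to the point mass at each $W$ therefore forces (\ref{eq:cond}).

If $2\mu_x\mu_x^T\preceq\Sigma_x$ fails, choose $a\in\R^n$ such that $\alpha=a^T\Sigma_xa$ and $\beta=a^T\mu_x$ satisfy $0\le\alpha<2\beta^2$. Let $w\in\R^p$ be a unit vector and $W=W^*-s\,wa^T$. Then $\mu_W=s\beta w$ and $\Sigma_W=s^2\alpha ww^T+\Sigma_e$, so
\[
2\mu_W^T\Sigma_W\mu_W-\|\Sigma_W\|_F^2
=\alpha(2\beta^2-\alpha)s^4+2(\beta^2-\alpha)(w^T\Sigma_ew)s^2-\|\Sigma_e\|_F^2 .
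\]
If $\alpha>0$, the coefficient of $s^4$ is positive. If $\alpha=0$, that coefficient vanishes and the coefficient of $s^2$ is positive. In both cases a large $s$ contradicts (\ref{eq:cond}). \QED

\bigskip
\textit{Proof of Theorem \ref{thm:conv}}:

We have $\Rt(W)=\|(W^*-W)(\Sigma_x+\mu_x\mu_x^T)^{1/2}\|_F^2+\tr\Sigma_e$, so the hypothesis says that $e^{\lambda\Rt}$ is $\pi$-integrable. This function dominates $e^{\psi_m}$ because $\Rm\ge0$, and $e^{\psi_m}\to1$ pointwise by (\ref{eq:psi}). By dominated convergence, $\E_\pi e^{\psi_m}\to1$. \QED

\bigskip
\textit{Proof of Theorem \ref{thm:lae}}:

Let $W'\sim\pi'$, and let $G$ be an independent diagonal matrix with i.i.d.\ $\N(0,\sigma^2)$ diagonal entries. Then $W'+G\sim\pi$. The function $f=e^{\lambda\Rt}$ is convex, since $\Rt$ is convex. As $\E G=0$, Jensen's inequality gives $f(W')\le\E_Gf(W'+G)$. Average over $W'$. \QED

\section{Related Works}
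\label{ap:related}

The closest work is Guo et al.\ \citep{guo}. Formula (\ref{eq:exact}) for multivariate regression and Theorem \ref{thm:conv} are theirs. So is Theorem \ref{thm:lae}, under a nondegeneracy assumption on the inputs and in the range of $\lambda$ where its right-hand side is finite. The plan of evaluating $\Psi$ exactly and then simplifying it comes from Shalaeva et al.\ \citep{shalaeva}, who used the central chi-squared MGF. Inequality (\ref{eq:pac}) is the bound of Alquier et al.\ \citep{alquier}, and part (c) of our proof is its standard change-of-measure argument, included for completeness.

Identity (\ref{eq:origin}) is a classical formula for Gaussian quadratic forms \citep{mathai}. The device used to obtain it, that the integral of a product of two Gaussian densities is a value of a third, is routine in Bayesian regression and Gaussian processes (Appendix A.2, \citep{rasmussen}).

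Second-order estimates like part (b) underlie the lower-tail inequalities of Laurent and Massart \citep{laurent} for weighted chi-squared sums, of Birg\'e \citep{birge} for non-central chi-squared variables, and of Bechar \citep{bechar} for Gaussian quadratic forms. More generally, Chen (Theorem 2, \citep{chen}) proved that
\[
\ln\E\,e^{-t(F(g)-\E F(g))}\le\frac{t^2}{2}\operatorname{Var}F(g)
\]
for $t\ge0$, a standard Gaussian vector $g$, and convex $F$ with $\E F(g)^2<\infty$. Since $\operatorname{Var}\|v\|^2=2\|\Sigma\|_F^2+4\mu^T\Sigma\mu$, the upper estimate in (\ref{eq:psi}) is a special case.

We claim none of these tools as new. What we add is their use to shorten the proofs of \citep{guo}, together with the correction in Section \ref{sec:printed}. We know of no other proof of the multivariate theorem and no earlier correction of it.

\section{Conclusions and Discussions}
\label{ap:concl}

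The PAC-Bayes bound for multivariate linear regression follows from one evaluation of a Gaussian density, followed by Markov's and Jensen's inequalities. Writing the resulting exponent as a sum of nonnegative terms then gives both the Frobenius estimate and convergence.

\subsection{Limitations}

We do not prove (\ref{eq:printed}) for every $\D$, because it is false in that generality. By (\ref{eq:sharp}), the coefficient of $\lambda^2/m$ in its replacement (\ref{eq:upper}) cannot be lowered for any $W$. Like (\ref{eq:printed}), the estimate (\ref{eq:upper}) can be infinite for Gaussian priors, since its exponent may be quartic in $W$. For such priors one should use (\ref{eq:exact}), which is finite under the hypothesis of Theorem \ref{thm:conv}. We do not revisit the posterior optimization or the experiments of \citep{guo}.

\subsection{Comparison with the Proof of Guo et al.}

Both proofs factor the moment over independent samples. They differ in the treatment of a single sample. The original needs the canonical representation of a Gaussian quadratic form, the independence of its components, and the non-central chi-squared MGF. Identity (\ref{eq:origin}) replaces all three. It requires no completion of squares, and the fact behind it, that independent Gaussians have a Gaussian sum, is already needed to know the distribution of the prediction error. Eigenvalues enter only after the expectation has been evaluated.

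For the upper estimate, the original reaches the terms
\[
\frac{2\lambda^2\eta_i^2-\lambda mb_i^2\eta_i}{m+2\lambda\eta_i}
\]
and replaces each denominator by $m$. This decreases a term whose numerator is negative, and it is here that the mean is lost. In (\ref{eq:psi}) every term is nonnegative, so the issue does not arise.

\subsection{Comparison with General Moment Inequalities}

Chen's theorem \citep{chen} gives (\ref{eq:upper}), but its proof uses a stochastic control representation and It\^o calculus.

The elementary inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ applies to any nonnegative loss (see Appendix E, \citep{rivasplata}, for a PAC-Bayes bound of this type). It gives $\psi_m(W)\le\frac{\lambda^2}{2m}\E\|v\|^4$. For $\mu_W=0$ and $\Sigma_W=I_p$, this is $\lambda^2p(p+2)/(2m)$, against $\lambda^2p/m$ in (\ref{eq:upper}) and $2\lambda^2p/m$ in (\ref{eq:printed}). It therefore misses even the centered case of the published estimate once $p\ge3$.

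Neither route gives the exact formula (\ref{eq:exact}).

\end{document}
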